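# NPCL: THE EXACT PRICE OF TYPE I ERROR CONTROL UNDER SELECTIVE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lender learns whether a loan is repaid only by granting it. Its type I error, the fraction of would-be defaulters who are approved, therefore depends on labels that its own classifier hides. A recent Neyman–Pearson (NP) method handles this by assuming restrictions on the hidden labels, and converges to a conservative threshold. We determine what it costs to drop such assumptions when the classifier's decisions generate the data. We propose NPCL (Neyman–Pearson in Closed Loop). Under every distribution, with probability at least $1-\delta$, every classifier it ever deploys has type I error at most $\alpha$. Relative to the best feasible classifier in the convex hull of a VC class, its cumulative excess type II error is at most $(\kappa+o_{\mathbb P}(1))\,T^{2/3}(\log\log T)^{1/3}$, for an explicit constant $\kappa$. If violations in round $t$ must instead have probability $O(t^{-q})$, the same constant applies with $q\log T$ in place of $\log\log T$, and no procedure improves it at any single distribution. For correctly ranked scores, $\kappa$ has a closed form and the iterated logarithm is also sharp. Unlimited historical data and non-binding restrictions on the missing labels do not lower the constant, and deterministic thresholds incur a linear loss.

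## 1 INTRODUCTION

In many binary classification problems, one of the two errors matters more. Neyman–Pearson (NP) classification caps the probability of this type I error at a level $\alpha$ and makes the type II error as small as the cap allows (Scott & Nowak, 2005). Given a fully labeled sample, the NP-umbrella algorithm enforces the cap with high probability for any scoring method and any distribution (Tong et al., 2018).

Lending, bail and hiring do not produce fully labeled samples, because outcomes are recorded only after a favorable decision (Lakkaraju et al., 2017). This is especially awkward for the NP objective. A lender can count the defaulters it approves, but the type I error divides this count by the number of all would-be defaulters, most of whom were declined.

The NPSL method of Anonymous (2027) takes the worst case over labelings of the declined applicants that satisfy structural restrictions. Its guarantee depends on restrictions that the data cannot confirm, and its limit is a robust threshold that generally differs from the oracle threshold. The authors interpret the difference as the cost of the missing labels. This raises the question of how much of that cost is unavoidable.

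We study this question in the setting that creates selective labels, where the deployed classifier decides which outcomes are seen. Approving a few unpromising applicants at random reveals how many defaulters are being declined. These approvals consume the type I budget, and uncertainty about the size of that budget requires a safety margin. We find the optimal balance, including its leading constant. It is

$$\kappa=\Big(\tfrac92\,\alpha^2\,\inf_\phi\frac{r(\phi)^3\,V(\phi)}{B(\phi)^2}\Big)^{1/3},$$

where $r(\phi)$ is the excess type II error of a classifier $\phi$, $B(\phi)$ is its unused type I budget, and $V(\phi)$ measures the variance of estimating the default rate from the labels it reveals.

Our contributions are as follows.

(i) *Control without assumptions on the missing labels.* NPCL wraps any learning method and controls the type I error of every deployed classifier in finite samples (Theorem 3.1). Its cumulative excess type II error has leading constant at most $\kappa$ (Theorem 4.1). For VC classes this requires no smoothness, margin or realizability condition.

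(ii) *Matching lower bounds.* When violation probabilities decay polynomially, $\kappa$ is optimal at every distribution, even among procedures designed for that distribution (Theorem 4.2). For a fixed total violation probability and a correctly ranked score, the rate $\kappa T^{2/3}(\log\log T)^{1/3}$ is locally optimal (Theorem 4.4).

(iii) *The value of structural restrictions.* The lower bounds persist when the historical data distribution is known exactly and the restrictions of NPSL hold strictly (Corollary 4.5).

### 1.1 Related Work

The closest work is that of Bechavod et al. (2019), who study one-sided feedback with a constraint on false positive rates across groups in every round. They obtain $\sqrt T$ regret with constraint slack of order $T^{-1/4}$, and prove a worst-case tradeoff between the two. That tradeoff anticipates our exponent $2/3$. Vishwakarma et al. (2024) control a false positive rate at all times in out-of-distribution detection, using importance sampling and iterated-logarithm bounds. To our knowledge, the constant $\kappa$, the design that attains it, and the matching lower bounds are new. Appendix A discusses further work and the origins of our tools.

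## 2 Model Setup

### 2.1 Selective labels in closed loop

Applicants $(X_t,Y_t)\in\mathbb R^d\times\{0,1\}$ are i.i.d. from a law $P$ with $p:=\mathbb P(Y=0)\in(0,1)$. Class 0 denotes default. A classifier is a Borel function $\phi:\mathbb R^d\to[0,1]$ giving the probability of approval. Its risks are
$$R_0(\phi)=\mathbb E[\phi(X)\mid Y=0],\qquad R_1(\phi)=\mathbb E[1-\phi(X)\mid Y=1].$$

We fix $\alpha,\delta\in(0,1)$ and a convex class $\Phi$ of classifiers containing the constants 0 and 1. We assume that $\Phi$ has a countable subset that is dense in it in $L^1$ of every probability measure. Examples include:

- the nondecreasing functions of a given score $S=s(X)$, which we call *randomized thresholds*;
- the convex hull of a countable VC class and the constants;
- the class of all classifiers.

The oracle type II risk is $\beta=\inf\{R_1(\phi):\phi\in\Phi,\ R_0(\phi)\le\alpha\}$.

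In round $t$, a procedure chooses $\phi_t\in\Phi$ from its past observations and its own randomness. It sees $X_t$ and sets $A_t=\mathbb 1\{U_t\le\phi_t(X_t)\}$, where the $U_t$ are independent uniform variables. It sees $Y_t$ only if $A_t=1$. Round $t$ is a *violation* if $R_0(\phi_t)>\alpha$. The regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\big(R_1(\phi_t)-\beta\big)_+ .$$

### 2.2 Notation

Let $\eta(x)=\mathbb P(Y=1\mid X=x)$ and $\sigma^2=\eta(1-\eta)$. Write $M(\phi)=\mathbb E[\phi(X)(1-Y)]$, and define
$$r(\phi)=R_1(\phi)-\beta,\qquad B(\phi)=\alpha p-M(\phi),\qquad V(\phi)=\mathbb E[\sigma^2/\phi],$$
with $0/0=0$. The NP constraint is $B(\phi)\ge0$. Our constant is
$$\kappa(P)=\Big(\tfrac92\,\alpha^2\inf\Big\{\frac{r(\phi)^3V(\phi)}{B(\phi)^2}:\ \phi\in\Phi,\ B(\phi)>0,\ V(\phi)<\infty\Big\}\Big)^{1/3}.\tag{2.1}$$
It is finite, as the choice $\phi\equiv\alpha/2$ shows. Multiplying an infeasible classifier by $\alpha/R_0(\phi)$ makes it feasible, so
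$$r(\phi)\ge-(R_0(\phi)-\alpha)_+/\alpha\quad\text{for all }\phi\in\Phi.\tag{2.2}$$

### 2.3 Error control and its price

We consider two guarantees, each required under every $P$.

**Anytime control.** The probability that any violation ever occurs is at most $\delta$. Here we set $L_t=\log\log t$.

**Per-round control of order $q>1$.** Round $t$ is a violation with probability at most $\delta t^{-q}$. Here we set $L_t=q\log t$.

In either case, for large $t$, let $b_t=t^{2/3}L_t^{1/3}$ and $\rho(t)=b_t/t$. The *price* of a procedure at $P$ is
$$\inf\{c\ge0:\ \mathbb P(\mathrm{Reg}_T>c\,b_T)\to0\}.$$

NPCL calls a *learner*, which maps $n$ fully labeled observations to some $f\in\Phi$. The learner is *root-$n$ at $P$* if
$$\mathbb E\big[(R_0(f)-\alpha)_++r(f)_+\big]=O(n^{-1/2}).$$

For randomized thresholds and convex hulls of VC classes, one learner is root-$n$ at every $P$. It minimizes the empirical type II risk, to within $1/n$, subject to an empirical type I risk of at most $\alpha$. Indeed, the largest deviation $\Delta$ between an empirical and a true risk over $\Phi$ has expectation $O(n^{-1/2})$ (van der Vaart & Wellner, 1996). If $\phi$ is feasible, then $\alpha\phi/(\alpha+\Delta)$ is empirically feasible. Hence $R_0(f)\le\alpha+\Delta$ and $r(f)\le(2+1/\alpha)\Delta+1/n$.

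## 3 The NPCL Algorithm

The two sides of the constraint $M(\phi)\le\alpha p$ differ in difficulty. The left side involves only approved applicants, and can be measured cheaply by trying $\phi$ on a small share of the traffic. The right side involves declined applicants, but it is a single number. The leading cost comes from certifying a lower bound on it.

NPCL does so with an *audit classifier* $\psi$, which approves every applicant with positive probability and leaves part of the budget unused. Applying $\psi$ to a share $\varepsilon$ of the traffic costs $\varepsilon r(\psi)$ per round. It creates a safety margin $\varepsilon B(\psi)$ and supplies information about $p$ at rate $\varepsilon/V(\psi)$. Matching the margin to the width of the resulting confidence bound leads to Equation (2.1).

**Algorithm 1** Overview of NPCL

Divide time into blocks. In block $k$, which starts at round $t_k$:

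1. Approve a share $t_k^{-1/3}$ of applicants unconditionally. These *pilot* observations are used to train classifiers and to select the audit.
2. Try the next block's classifier $f_{k+1}$ on a share $t_k^{-1/4}$.
3. Apply the audit classifier to a share of about $c_k\rho(t_k)$, with $c_k$ selected from the pilots.
4. Apply the current classifier $f_k$ to the largest share for which the confidence bounds certify the NP constraint. Decline the remaining share.

Appendix B.1 gives the full specification.

**Theorem 3.1 (Finite-sample control).** *For every learner, NPCL has anytime control or per-round control of order $q$, according to the confidence schedule chosen in Equation (B.1).*

## 4 Theoretical Results

Our first two results determine the price under per-round control. All proofs are in Appendix B.

**Theorem 4.1 (Upper bound).** *Under either guarantee, the price of NPCL is at most $\kappa(P)$ at every $P$ at which the learner is root-$n$.*

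**Theorem 4.2 (Optimality at every distribution).** *Every procedure with per-round control of order $q$ has price at least $\kappa(P)$ at every $P$.*

For VC classes, one procedure thus has the best possible leading constant at all distributions simultaneously. This includes distributions with ties, several optimal classifiers, or corners in the ROC curve.

To evaluate the constant, let $\tau=\max\{u:\mathbb E[(1-\eta)\mathbb 1\{\eta\ge u\}]\ge\alpha p\}$ be the NP threshold on $\eta$. We call $\Phi$ *well ranked at $P$* if it contains every classifier that is a nondecreasing function of $\eta$. Randomized thresholds are well ranked when $\eta$ is a nondecreasing function of the score.

**Proposition 4.3 (Closed form).** *If $\Phi$ is well ranked at $P$, then*
$$\kappa(P)=\frac{3^{5/3}}{2}\cdot\frac{(\alpha\tau K)^{2/3}}{(1-\tau)(1-p)},\qquad K=\mathbb E\sqrt{\eta(1-\eta)(\tau-\eta)_+}\,.$$

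In this case the price is positive exactly when $\mathbb P(0<\eta<\tau)>0$. For example, a uniformly distributed $\eta(X)$ and $\alpha=0.15$ give $\kappa\approx0.81$. When $K>0$, the near-optimal audits in the proof approve an applicant with $\eta<\tau$ with probability approximately
$$\Big(\frac{\alpha^2\tau^2L_t}{3Kt}\Big)^{1/3}\sqrt{\frac{\eta(1-\eta)}{\tau-\eta}}\,.$$
These approvals account for one third of the regret, and the safety margin for two thirds.

The next result treats anytime control. The exponent is necessary at each distribution with $\kappa(P)>0$. The iterated logarithm and the constant are necessary at almost every point of a nearby family.

**Theorem 4.4 (Anytime control).** *Suppose $\kappa(P)>0$.*

*(i) For every procedure with anytime control and every $c>0$,*
$$\limsup_{T\to\infty}\ \mathbb P\big(\mathrm{Reg}_T\le c\,\kappa(P)\,T^{2/3}\big)\le2\delta+8c^{3/2}.$$

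*(ii) If $\Phi$ is well ranked at $P$, then for every $\varepsilon'>0$ there is a line segment of laws $(P_\theta)_{0\le\theta\le\theta_0}$, with $P_0=P$ and $\theta_0>0$, such that every procedure with anytime control has price at least $\kappa(P_\theta)-\varepsilon'$ at $P_\theta$ for Lebesgue-almost every $\theta$.*

Finally, we give the procedure the information available to NPSL. Let $A^\circ$ be a historical approval decision, jointly distributed with $(X,Y)\sim P$. Let $F_y$ and $G_y$ be the score CDFs in class $y$ given $A^\circ=1$ and $A^\circ=0$, respectively. Write $D_+(F,G)=\int(F-G)_+\,du$. With constants $0<p_-<p_+<1$ and $\delta_0,\delta_1,\gamma>0$, the strict form of the NPSL restrictions is
$$p_-<\mathbb P(Y=0\mid A^\circ=0)<p_+,\quad D_+(F_0,G_0)<\delta_0,\quad D_+(G_1,F_1)<\delta_1,\quad \sup_u\,(G_1-G_0)(u)<\gamma.\tag{4.1}$$

**Corollary 4.5.** *Suppose that Equation (4.1) holds and $\mathbb E|S|<\infty$. Suppose also that some feasible $\phi^*\in\Phi$ attains $\beta$, and that $\mathbb P(A^\circ=0,Y=0\mid X)>0$ almost surely on $\{\sigma>0,\phi^*=0\}$. Consider procedures that know the law of $(X,A^\circ,A^\circ Y)$ and need to provide control only over its completions satisfying Equation (4.1).*

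*(i) Theorems 4.2 and 4.4 hold for these procedures.*

*(ii) Suppose further that $\eta$ is nondecreasing in the score, $\Phi$ is well ranked and $\kappa(P)>0$. There is $c>0$ such that every such procedure with anytime control that deploys only deterministic thresholds satisfies $\mathbb P(\mathrm{Reg}_T\ge cT)\ge1-2\delta$ for all $T$.*

Restrictions may help in early rounds. Unless they bind, however, they do not reduce the long-run price, and refitting a deterministic threshold does not close the gap to the oracle.

## 5 Conclusion

When a classifier generates its own labels, NP control needs no assumption about the labels it hides, and its cost is governed by the constant in Equation (2.1). The control guarantee is finite-sample, whereas the optimality results are asymptotic. Our schedules are chosen to simplify the proofs, the lower-order terms may decay slowly, and we report no experiments. The results also require i.i.d. arrivals, prompt feedback and permission to randomize. Open directions include the price under binding restrictions and an extension of Theorem 4.4(ii) to classes that are not well ranked.

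## A Extended Related Work

**Selective labels.** Rambachan et al. (2026) and Liu et al. (2026) study partial identification from a fixed sample. Kilbertus et al. (2020) show that deterministic threshold rules can fail to learn optimal decisions, and Wei (2021) optimizes discounted utility online. Recent sequential work treats false discovery control (Gu et al., 2026) and the labeling cost of risk monitoring (Cao, 2026).

**Partial feedback.** Without a constraint, one-sided feedback is the apple tasting problem, which admits $\sqrt T$ regret (Helmbold et al., 2000; Bartók et al., 2014). Hard finite partial monitoring games have worst-case regret $T^{2/3}$, but logarithmic regret at typical fixed distributions (Komiyama et al., 2015). Here $T^{2/3}$ is unavoidable at fixed distributions. Gangrade et al. (2024) identify a related obstacle in safe linear bandits, where the constraint boundary cannot be located precisely.

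**Tools.** The audit is a cost-weighted form of Neyman (1934) allocation; see also Zrnic & Candès (2024). Our bound on $p$ combines augmented inverse probability weighting (Robins et al., 1994) with a betting supermartingale (Waudby-Smith & Ramdas, 2024). Spending error probability over nearly geometric blocks is standard (Howard et al., 2021). The change of measure in Lemma B.4 follows Lai & Robbins (1985), and the necessity of iterated logarithms in sequential testing goes back to Farrell (1964).

## B Proofs

### B.1 Proof of Theorem 3.1

We first specify NPCL completely.

**Schedules.** Let $t_1=1$, $n_k=\lceil t_k/\log(k+2)\rceil$ and $t_{k+1}=t_k+n_k$. Block $k$ is $[t_k,t_{k+1})$. Thus $t_{k+1}/t_k\to1$ and $\log t_k\sim k/\log k$. Allocate to block $k$ the error probability
$$\delta^{(k)}=\frac{\delta}{3(k+1)\log^2(k+1)}\ \ \text{(anytime)},\qquad\delta^{(k)}=\delta\,t_{k+1}^{-q}\ \ \text{(per-round)}.\tag{B.1}$$
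The first sequence sums to less than $\delta$. Put
$$\ell_k=\log(3/\delta^{(k)}),\qquad\rho_k=(\ell_k/t_k)^{1/3},\qquad w_k=t_k^{-1/3},\qquad v_k=t_k^{-1/4}.$$
In both cases $\ell_k\sim L_{t_k}$, so regular variation gives
$$\sum_{l\le k}n_l\rho_l\sim\tfrac32\,t_k\rho_k\sim\tfrac32\,b_{t_k}.\tag{B.2}$$

Let $\mathcal W_k=\{l\ge1:k-\sqrt k\le l<k\}$. This window starts at a time that is both $o(t_k)$ and $t_k^{1-o(1)}$. Hence
$$\varepsilon_k:=\Big|\frac{\sum_{l\in\mathcal W_k}n_l\rho_l}{\frac32t_k\rho_k}-1\Big|+\ell_k^{-1/2}+k^{-1/2}\to0.$$
Fix deterministic nondecreasing integers $N_k\to\infty$ with $N_k^3\varepsilon_k\to0$. In particular, $N_k=O(k^{1/6})$.

**Pilots.** From a deterministic block $k_0$ onward, the classifier in block $k$ will be at least $w_k$ everywhere. Rounds in these blocks with $U_t\le w_k$ are pilots. Their observations are fully labeled, i.i.d. from $P$, and independent of the pilot times. Let $f_k$ be the learner's output on the pilots from blocks up to $k-3$, with $f_k=0$ if there are none.

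**Designs.** A *design* is a tuple $(c,\zeta,J,m)$ in which $c,J>0$, $m:\mathbb R^d\to[0,J]$, and $\zeta=c\psi$ for some $\psi\in\Phi$ with $\inf\psi>0$. Its *cost* is $c\,r(\psi)$. It is *feasible* if
$$\mathbb E\,\frac{(J(1-Y)-m(X))^2}{\zeta(X)}\le J,\qquad cB(\psi)\ge\alpha\sqrt{\frac4{3J}}.\tag{B.3}$$
Both $c\,r(\psi)$ and $cB(\psi)$ are linear in $(c,\zeta)$, and $(u,v)\mapsto u^2/v$ is convex for $v>0$. The feasible designs therefore form a convex set.

List all designs of the following form. The numbers $c,J$ are rational. We have $\psi=(1-\varepsilon)\psi'+\varepsilon\alpha$, with $\varepsilon\in(0,1)$ rational and $\psi'$ in the countable dense subset of $\Phi$. The function $m/J$ belongs to a fixed countable family that is dense among all classifiers in every $L^1$. Call a design *$i$-eligible* if it is among the first $N_i$ listed and $c$, $J$, $1/J$ and $1/\inf\zeta$ are at most $N_i$. Take $N_1$ large enough that the first listed design is always eligible.

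To select a design $\widehat d_i$, use the first $2i^8$ pilots, provided they arrive in blocks up to $i/2$. Run the learner on the first half to obtain $f$. On the second half, for each $i$-eligible design, average
$$\frac{(J(1-Y)-m(X))^2}{\zeta(X)},\qquad(c\alpha-\zeta(X))(1-Y),\qquad(cf(X)-\zeta(X))\,Y.\tag{B.4}$$
The first two averages estimate the left sides of Equation (B.3). Among designs whose estimates satisfy both inequalities with margin $1/N_i$, choose one with the smallest third average. If there are too few pilots or no design qualifies, choose the first listed design.

Block $k$ uses the average $d_k=(c_k,\zeta_k,J_k,m_k)$ of $\widehat d_i$ over $k/2<i\le k$. Write $\psi_k=\zeta_k/c_k\in\Phi$. This design is determined by the blocks up to $k/2$.

**The classifier.** Let
$$e_k=w_k+v_kf_{k+1}+\rho_k\zeta_k,\qquad x_k=w_k+v_k+\rho_kc_k.$$
Before block $k_0$, deploy the constant $\alpha$. From block $k_0$ onward, deploy
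$$\phi^{(k)}=e_k+u_kf_k,$$
with $u_k=0$ for $k<2k_0$.

For $k\ge2k_0$, we compute three confidence bounds. For $h\in\{e_k,f_k\}$, let
$$\overline M(h)=\frac1{n_{k-1}}\sum_{t\in\text{block }k-1}\frac{A_t(1-Y_t)h(X_t)}{\phi^{(k-1)}(X_t)}+\sqrt{\frac{2\ell_k}{n_{k-1}v_{k-1}}}.$$
For a round $t$ in a block $l\in\mathcal W_k$, let
$$Z_t=\rho_l\Big[m_l(X_t)+\frac{A_t\{J_l(1-Y_t)-m_l(X_t)\}}{\phi^{(l)}(X_t)}\Big].$$
Summing over these rounds, set
$$H_k=\sum_{l\in\mathcal W_k}n_l\rho_lJ_l,\qquad\lambda_k=\sqrt{\frac{2\ell_k}{H_k}},\qquad\underline p_k=\frac{\sum_t\log(1+\lambda_kZ_t)-\ell_k}{\lambda_kH_k}.$$
Then $u_k$ is the largest $u\in[0,1-x_k]$ with $\overline M(e_k)+u\overline M(f_k)\le\alpha\underline p_k$, and $u_k=0$ if there is none.

We have the deterministic bounds $|Z_t|\le2N_k\ell_k^{1/3}$ and $\lambda_k|Z_t|\le t_k^{-1/3+o(1)}$. Choose $k_0\ge5$ so that, for all $k\ge k_0$, the latter bound is at most $1/2$ and
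$$w_k+v_k+\rho_kN_k\le\min\{\alpha,\ w_{k-1}/v_{k-1}\}.$$
Each $\phi^{(k)}$ is then a convex combination of $1,f_{k+1},\psi_k,f_k$ and $0$, so it lies in $\Phi$.

*Proof of Theorem 3.1.* If $k<k_0$ or $u_k=0$, the deployed classifier is at most $\alpha$ everywhere, so there is no violation.

Let $k\ge2k_0$. Both $e_k$ and $f_k$ are determined before block $k-1$, and both are at most $\phi^{(k-1)}/v_{k-1}$. Conditionally on the earlier blocks, the summands of $\overline M(h)$ are thus i.i.d. and nonnegative, with mean $M(h)$ and second moment at most $1/v_{k-1}$. A Chernoff bound using $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$\mathbb P\big(\overline M(h)<M(h)\big)\le e^{-\ell_k}.$$

Next, $\lambda_k$ is determined before $\mathcal W_k$ begins, and $Z_t$ has conditional mean $\rho_lJ_lp$. Therefore $e^{-\lambda_kH_kp}\prod_t(1+\lambda_kZ_t)$ has expectation at most one. Markov's inequality gives $\mathbb P(\underline p_k>p)\le e^{-\ell_k}$.

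Outside these three events, $u_k>0$ implies $M(\phi^{(k)})\le\alpha p$. Block $k$ thus contains a violation with probability at most $\delta^{(k)}$, which gives both guarantees. □

### B.2 Proof of Theorem 4.1

Let $\mathcal E_k$ be the event that $d_l$ is feasible for all $l\in\mathcal W_k\cup\{k\}$. It is determined before $\mathcal W_k$ begins.

**Lemma B.1.** *Almost surely, $\mathcal E_k$ holds for all large $k$, and $\limsup_kc_kr(\psi_k)\le\frac23\kappa(P)$.*

*Proof.* Take $\psi$ admissible in Equation (2.1). Mixing it with the constant $\alpha$ makes it bounded away from zero, and increases $r^3V/B^2$ by an arbitrarily small amount. For $V'>V(\psi)$, the choices
$$c^3>\frac{4\alpha^2V'}{3B(\psi)^2},\qquad J=c/V',\qquad m=J(1-\eta)$$
satisfy Equation (B.3) strictly. Their cost can be made arbitrarily close to $(4\alpha^2r^3V/(3B^2))^{1/3}$. Since $\zeta$ is bounded below, strictness survives approximation by listed designs. The infimum of the cost over strictly feasible listed designs is thus at most $\frac23\kappa(P)$.

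Given $f$, the third function in Equation (B.4) has mean $(1-p)\,c\,(r(\psi)-r(f))$. The root-$n$ property and Equation (2.2) give $\mathbb E|r(f)|=O(i^{-4})$. Regard the third average as an estimate of $1-p$ times the cost. All three functions are bounded by $N_i^3$, so the largest of the at most $3N_i$ estimation errors has expectation $O(N_i^4i^{-4})$. By Markov's inequality and the Borel–Cantelli lemma, it is eventually below $1/N_i$ almost surely. The required pilots are eventually available, since $t_{\lfloor i/2\rfloor}^{2/3}$ grows faster than every power of $i$.

Each fixed strictly feasible listed design therefore qualifies eventually. It follows that $\widehat d_i$ is eventually feasible, and that its cost has limit superior at most $\frac23\kappa(P)$. Convexity passes both properties to the averages $d_k$. □

**Lemma B.2.** $\mathbb E\big[\big(\alpha(p-\underline p_k)-\rho_kc_kB(\psi_k)\big)_+\mathbb 1_{\mathcal E_k}\big]=o(\rho_k)$.

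*Proof.* Condition on the blocks before $\mathcal W_k$ and suppose that $\mathcal E_k$ holds. For a round in block $l$,
$$Z_t/\rho_l=J_l(1-Y_t)+\Big(\frac{A_t}{\phi^{(l)}(X_t)}-1\Big)\big(J_l(1-Y_t)-m_l(X_t)\big).$$
The two terms are conditionally orthogonal, and $\phi^{(l)}\ge\rho_l\zeta_l$. Hence the conditional second moment of $Z_t$ is at most $\rho_l^2J_l^2+\rho_lJ_l$. These bounds sum to at most $(1+t_k^{-1/3+o(1)})H_k$. For large $k$, orthogonality of martingale increments gives
$$\mathbb E\Big|\sum_tZ_t-pH_k\Big|\le\sqrt{2H_k},\qquad\mathbb E\Big|\sum_t\big(Z_t^2-\mathbb E[Z_t^2\mid\text{past}]\big)\Big|\le2N_k\ell_k^{1/3}\sqrt{2H_k}.$$

For $|u|\le\frac12$ we have $\log(1+u)\ge u-(\frac12+|u|)u^2$. Since $\ell_k/(\lambda_kH_k)=\lambda_k/2$,
$$p-\underline p_k\le\frac{pH_k-\sum_tZ_t}{H_k}+\Big(\frac12+t_k^{-1/3+o(1)}\Big)\lambda_k\frac{\sum_tZ_t^2}{H_k}+\frac{\lambda_k}2.$$
Using $\sqrt{2/H_k}=\lambda_k\ell_k^{-1/2}$, we obtain $\mathbb E(p-\underline p_k-\lambda_k)_+\le2\lambda_k\ell_k^{-1/2}$ for large $k$.

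The averaging of designs gives $|J_l-J_k|=O(N_kk^{-1/2})$ for $l\in\mathcal W_k$, while $J_k\ge1/N_k$. Thus $H_k=\frac32t_k\rho_kJ_k(1+O(N_k^2\varepsilon_k))$, and
$$\lambda_k=\rho_k\sqrt{4/(3J_k)}\,\big(1+O(N_k^2\varepsilon_k)\big).$$
By the second inequality in Equation (B.3), the expectation in the lemma is $O(N_k^{5/2}\varepsilon_k\rho_k)=o(\rho_k)$. □

*Proof of Theorem 4.1.* Collect the errors in block $k$ as
$$\xi_k=w_k+\sum_{h\in\{e_k,f_k\}}|\overline M(h)-M(h)|+\sum_{j=k}^{k+1}\big[r(f_j)_++(-B(f_j))_+\big]+\big(\alpha(p-\underline p_k)-\rho_kc_kB(\psi_k)\big)_+.$$
The first sum has expectation at most $t_k^{-3/8+o(1)}$. The number of pilots used to train $f_k$ is a sum of independent Bernoulli variables with mean of order $t_k^{2/3}$, so the second sum has expectation $O(t_k^{-1/3})$. Since $\ell_k\to\infty$, Lemma B.2 gives $\mathbb E[\xi_k\mathbb 1_{\mathcal E_k}]=o(\rho_k)$.

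Let $\phi^\circ=e_k+(1-x_k)f_k$. This is a convex combination of $1,f_{k+1},\psi_k$ and $f_k$, and both $r$ and $B$ are affine. Therefore
$$r(\phi^\circ)\le\rho_kc_kr(\psi_k)+\xi_k,\qquad\overline M(e_k)+(1-x_k)\overline M(f_k)-\alpha\underline p_k\le\xi_k.\tag{B.5}$$

We claim that $1-x_k-u_k\le4\xi_k/(\alpha p)$ once $x_k\le\alpha p/8$. This is immediate if $\xi_k>\alpha p/4$. Otherwise,
$$\alpha\underline p_k-\overline M(e_k)\ge\alpha p-2x_k-\xi_k\ge\alpha p/2.$$
If $u_k<1-x_k$, the inequality defining $u_k$ is then an equality. So $\overline M(f_k)\ge\alpha p/2$, and the claim follows from Equation (B.5).

Since $r(\phi^{(k)})-r(\phi^\circ)\le1-x_k-u_k$, for all large $k$ we have
$$r(\phi^{(k)})\le\rho_kc_kr(\psi_k)+\Big(1+\frac4{\alpha p}\Big)\xi_k.$$
Multiply by $n_k$ and sum over the blocks that meet $[1,T]$. By Lemma B.1 and Equation (B.2), the first terms contribute at most $(\kappa(P)+o(1))b_T$ almost surely. The error terms on $\mathcal E_k$ contribute $o(b_T)$ in expectation. Almost surely, only finitely many blocks remain. □

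### B.3 Proof of Proposition 4.3

We have $\tau<1$. Let $\phi^*$ equal 1 on $\{\eta>\tau\}$, 0 on $\{\eta<\tau\}$, and a constant on $\{\eta=\tau\}$ chosen so that $B(\phi^*)=0$. Put $Q=(1-\tau)(1-p)$. The identity $(1-\tau)\eta=\tau(1-\eta)+(\eta-\tau)$ shows that $\phi^*$ is optimal and that
$$Q\,r(\phi)=\tau B(\phi)+C(\phi),\qquad C(\phi):=\mathbb E[(\phi^*-\phi)(\eta-\tau)]\ge\mathbb E[\phi\,(\tau-\eta)_+].\tag{B.6}$$
Cauchy–Schwarz gives $CV\ge K^2$, and the AM–GM inequality gives $(\tau B+C)^3\ge\frac{27}4\tau^2B^2C$. Thus $r^3V/B^2\ge27\tau^2K^2/(4Q^3)$, which is the required lower bound on $\kappa(P)$.

For the converse, fix $s>0$, $0<\varepsilon<1-\tau$ and $\tau'\in(\tau,1)$. Let
$$\phi'=\mathbb 1\{\eta\ge\tau'\},\qquad\pi=\frac{\sigma\,\mathbb 1\{\eta\le\tau\}}{\sqrt{(\tau-\eta)_++\varepsilon}}.$$
By maximality of $\tau$, we have $B(\phi')>0$. Also $C(\phi')\le\frac{\tau'-\tau}{1-\tau'}B(\phi')$. For small $y>0$, define
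$$\phi=(1-x)\phi^*+x\phi'+y(1-\phi^*)\pi,\qquad x=\frac{y\,\{s+M((1-\phi^*)\pi)\}}{B(\phi')}.$$
Since $\pi$ is bounded and nondecreasing in $\eta$ on $[0,\tau]$, this is a nondecreasing $[0,1]$-valued function of $\eta$. So $\phi\in\Phi$. Moreover,
$$B(\phi)=ys,\qquad C(\phi)\le xC(\phi')+yK,\qquad V(\phi)\le\frac1y\,\mathbb E\big[\sigma\sqrt{(\tau-\eta)_++\varepsilon}\,\big]+O(1).$$
Letting $y\downarrow0$, then $\tau'\downarrow\tau$, then $\varepsilon\downarrow0$ gives
$$\inf\frac{r^3V}{B^2}\le\frac{(\tau s+K)^3K}{Q^3s^2}.$$
This vanishes if $K=0$. Otherwise $\tau>0$, and $s=2K/\tau$ gives $27\tau^2K^2/(4Q^3)$. □

### B.4 Tools for the lower bounds

Assume $\kappa=\kappa(P)>0$ and put $\mu_*=(8\kappa^3/243)^{1/2}$. For $g\ge0$ in $L^2(\sigma^2dP)$, write
$$D=\mathbb E[\sigma^2g],\qquad I(\phi)=\mathbb E[\phi\,\sigma^2g^2].$$
The quantity $I(\phi)$ is the Fisher information that $\phi$ collects about a perturbation of $\eta$ in the direction $\sigma^2g$. The first lemma finds a direction in which both information and safety margin must be paid for with regret.

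**Lemma B.3.** *There are $a>0$ and $g\ge0$ in $L^2(\sigma^2dP)$ such that $\alpha aD\ge\mu_*$ and*
$$r(\phi)\ge aB(\phi)+I(\phi)\quad\text{for all }\phi\in\Phi\text{ with }B(\phi)\ge0.\tag{B.7}$$

*Proof.* The set $\mathcal C=\{(a,g):a\ge0,\ g\ge0,\ \alpha aD\ge\mu_*\}$ is closed and convex in $\mathbb R\times L^2(\sigma^2dP)$. It is nonempty, because $\kappa>0$ forces $\mathbb E\sigma^2>0$. The function
$$F(\phi;a,g)=aB(\phi)+I(\phi)-r(\phi)$$
is affine in $\phi$, and is convex and continuous in $(a,g)$.

Let $\Phi_+=\{\phi\in\Phi:B(\phi)>0,\ \inf\phi>0\}$, a convex set. For $\phi\in\Phi_+$ and $u>0$, take $g=u/(\phi V(\phi))$ and $a=\mu_*/(\alpha u)$. Then $D=u$, and Equation (2.1) gives
$$\inf_{\mathcal C}F(\phi;\cdot)\le\min_{u>0}\Big(\frac{\mu_*B}{\alpha u}+\frac{u^2}V\Big)-r=\Big(\frac{2\kappa^3B^2}{9\alpha^2V}\Big)^{1/3}-r\le0.$$

The minimax theorem of Sion (1958) allows the infimum and supremum of a continuous convex–concave function on convex sets to be exchanged when one of the sets is compact. Applied to the simplex of mixtures of any $\phi^1,\dots,\phi^j\in\Phi_+$, it gives $\inf_{\mathcal C}\max_iF(\phi^i;\cdot)\le0$.

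The closed convex sets $\{F(\phi;\cdot)\le\varepsilon\}\subseteq\mathcal C$, for $\phi\in\Phi_+$ and $\varepsilon>0$, therefore have the finite intersection property. Those with $\phi\equiv\alpha/2$ are bounded, hence weakly compact, so all the sets have a common point. This proves Equation (B.7) on $\Phi_+$. Mixing with the constant $\alpha/2$ and taking a limit proves it in general. □

Replacing $g$ by $g\mathbb 1\{1/\Gamma\le g\le\Gamma\}$ preserves Equation (B.7), and changes $D$ by an arbitrarily small amount when $\Gamma\ge1$ is large. From now on, $g$ takes values in $\{0\}\cup[1/\Gamma,\Gamma]$. Set
$$\mu=\alpha aD,\qquad\kappa_1=(243\mu^2/8)^{1/3}.$$

For $0\le\theta\le1/(2\Gamma)$, let $P_\theta$ have the same covariate law as $P$ and regression function $\eta_\theta=\eta+\theta\sigma^2g$. A subscript $\theta$ marks quantities computed under $P_\theta$. The definitions of $I$ and $D$ are unchanged, and $I_t=\sum_{j\le t}I(\phi_j)$.

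Call $\theta$ *regular* if Equation (B.7) holds with $r_\theta$ and $B_\theta$ in place of $r$ and $B$. Since $g\le\Gamma g^2$, for $z\ge0$ we have
$$B_{\theta+z}(\phi)=B_\theta(\phi)-z\alpha D+z\,\mathbb E[\phi\sigma^2g]\le B_\theta(\phi)-z\alpha D+z\Gamma I(\phi).$$
Consequently, if $\theta$ is regular and $\phi\in\Phi$ is feasible under both $P_\theta$ and $P_{\theta+z}$, then
$$r_\theta(\phi)\ge\mu z+(1-az\Gamma)\,I(\phi).\tag{B.8}$$

**Lemma B.4.** *Fix $\varepsilon\in(0,1/4)$ and $c>0$. The following holds for all large $t$, all $0\le\theta\le\varepsilon/(4\Gamma)$ and all $0\le z\le(1-\varepsilon)\sqrt{2/c}\,\rho(t)$. If $E\subseteq\{I_{t-1}\le cb_t\}$ is determined by the first $t-1$ rounds and the procedure's randomness, then*
$$\mathbb P_\theta(E)\le e^{(1-\varepsilon/2)L_t}\,\mathbb P_{\theta+z}(E)+C_\varepsilon/L_t,$$
*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Write the likelihood ratio of $P_{\theta+z}$ to $P_\theta$ in round $j$ as $1+\chi_j$. The variable $\chi_j$ equals $z\sigma^2g/\eta_\theta$ for an observed label 1, $-z\sigma^2g/(1-\eta_\theta)$ for an observed label 0, and zero otherwise.

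We have $\eta_\theta\ge\eta$ and $1-\eta_\theta\ge(1-\eta)(1-\theta\Gamma)$. Thus $|\chi_j|\le2z\Gamma\le\varepsilon/2$ for large $t$. Under $P_\theta$, its conditional mean is zero and its conditional second moment is at most $z^2I(\phi_j)/(1-\varepsilon/4)$.

Sum $-\log(1+\chi_j)$ over the rounds $j<t$ with $I_j\le cb_t$, a predictable condition. On $E$, this sum is the full log-likelihood ratio of $P_\theta$ to $P_{\theta+z}$. Now
$$-\log(1+\chi)\le-\chi+\frac{\chi^2}{2(1-|\chi|)},\qquad z^2cb_t\le2(1-\varepsilon)^2L_t.$$
The conditional means of the summands therefore total at most $(1-\varepsilon)L_t$, and the martingale part has variance $O(L_t)$. By Chebyshev's inequality, the sum exceeds $(1-\varepsilon/2)L_t$ with probability at most $C_\varepsilon/L_t$. Changing measure on the rest of $E$ proves the claim. □

Let $\mathcal G$ be the set of multiples of $\varepsilon$ in $(0,\kappa_1+2]$, and put $z_t(c)=(1-2\varepsilon)\sqrt{2/c}\,\rho(t)$. Call round $t$ *rash at $\theta$* if, for some $c\in\mathcal G$,
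$$I_{t-1}\le cb_t\qquad\text{and}\qquad B_{\theta+z_t(c)}(\phi_t)<0.$$

**Lemma B.5.** *Let $\theta$ be regular. Let $\Omega$ be an event of positive $P_\theta$-probability on which only finitely many violations occur. Suppose that for every integer $W\ge2$,*
$$\liminf_{T_0\to\infty}\sum_{T_0\le t\le WT_0}\frac{\mathbb P_\theta(\Omega,\ t\text{ is rash at }\theta)}{t}=0.\tag{B.9}$$
*Then the price at $P_\theta$ is at least $(1-2\varepsilon)^2\kappa_1-2\varepsilon$.*

*Proof.* We may assume that this bound is positive. Suppose $\kappa'<\kappa_1$ and $\mathbb P_\theta(\mathrm{Reg}_T>\kappa'b_T)\to0$. By regular variation, there is an integer $W_0$ such that, for large $t$,
$$\sum_{T=t}^{W_0t}\frac1{Tb_T}\ge(1-\varepsilon)\frac3{2b_t}.$$

Fix $W>W_0$. For arbitrarily large $T_0$, the following hold together with positive probability:

- $\mathrm{Reg}_T\le(\kappa'+\varepsilon)b_T$ throughout $[T_0,WT_0]$. Since regret is nondecreasing, this follows from the assumed bound on a finite geometric grid.
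- No violation occurs after round $\sqrt{T_0}$.
- The sum of $1/t$ over rash rounds in $[T_0,WT_0]$ is at most 1.

Fix such an outcome. Regularity gives $I_{t-1}\le\mathrm{Reg}_t+\Gamma^2\sqrt{T_0}\le(\kappa_1+1)b_t$ on this interval. Let $c_t$ be the least $c\in\mathcal G$ with $I_{t-1}\le cb_t$, so that $I_t\ge(c_t-\varepsilon)b_t$.

Apply Equation (B.8) to the rounds in the interval that are not rash, and regularity to all other rounds without a violation. For $T\in[T_0,WT_0]$ this gives
$$\mathrm{Reg}_T\ge(1-\varepsilon)(c_T-\varepsilon)b_T+\mu\sum_{\substack{T_0\le t\le T\\ t\text{ not rash}}}z_t(c_t)-\Gamma^2\sqrt{T_0}.$$
Divide by $Tb_T$, sum over the interval, and exchange the order of summation:
$$(\kappa'+\varepsilon)\log W+o(1)\ge\sum_{\substack{T_0\le t\le WT_0/W_0\\ t\text{ not rash}}}\frac1t\Big[(1-2\varepsilon)^2\Big(c_t+\frac32\mu\sqrt{\frac2{c_t}}\Big)-\varepsilon\Big].$$
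The minimum of $c+\frac32\mu\sqrt{2/c}$ over $c>0$ is $\kappa_1$. Hence
$$(\kappa'+\varepsilon)\log W\ge\big[(1-2\varepsilon)^2\kappa_1-\varepsilon\big]\big(\log(W/W_0)-1\big).$$
Letting $W\to\infty$ completes the proof. □

### B.5 Proof of Theorem 4.2

There is nothing to prove if $\kappa(P)=0$. Otherwise take $(a,g)$ from Lemma B.3, truncated as above, so that $\theta=0$ is regular. Since $q>1$, there are almost surely only finitely many violations.

For $c\in\mathcal G$, the event $\{I_{t-1}\le cb_t,\ B_{z_t(c)}(\phi_t)<0\}$ has probability at most $\delta e^{-L_t}$ under $P_{z_t(c)}$. By Lemma B.4, its probability under $P$ tends to zero. Thus Equation (B.9) holds, and the price is at least $(1-2\varepsilon)^2\kappa_1-2\varepsilon$. Let $\varepsilon\to0$ and then $\Gamma\to\infty$, noting that the limit of $\kappa_1$ is at least $\kappa(P)$. □

### B.6 Proof of Theorem 4.4

**Part (i).** Let $(a,g)$ satisfy Equation (B.7), with $g$ truncated as above. For $0<\theta\le\min\{1/(2\Gamma),1/(a\Gamma)\}$ and $n\ge0$, we claim that
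$$\mathbb P\big(\text{no violation up to }T,\ I_T\le n,\ \mathrm{Reg}_T<\mu\theta T\big)\le\delta+\theta\sqrt{n/2}.\tag{B.10}$$

By Equation (B.8), this event implies that $I_T\le n$ and that some $\phi_t$ with $t\le T$ is infeasible under $P_\theta$. The latter event has $P_\theta$-probability at most $\delta$. It is determined by the run stopped just before $I_t$ would exceed $n$. Bounding the Kullback–Leibler divergence in each round by the chi-square divergence $\theta^2I(\phi_t)$, the stopped run has divergence at most $\theta^2n$. Pinsker's inequality gives Equation (B.10).

Now take $n=c\kappa T^{2/3}$ and $\theta=2n/(\mu T)$. Without violations, $\mathrm{Reg}_T\le n$ implies $I_T\le n$. So for large $T$,
$$\mathbb P(\mathrm{Reg}_T\le n)\le2\delta+\sqrt2\,(c\kappa)^{3/2}/\mu.$$
Since $\sqrt2\,\kappa^{3/2}/\mu_*=\sqrt{243}/2<8$, Lemma B.3 with a large $\Gamma$ proves the claim.

**Part (ii).** The proof has three steps.

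*Step 1: a segment of regular points.* For small $\varepsilon_0>0$, let $\mathcal S=\{\eta\le\tau-\varepsilon_0,\ \sigma\ge\varepsilon_0\}$, and set
$$a=\frac{(1-\varepsilon_0)\tau}Q,\qquad g^2=\frac{(1-\varepsilon_0)(\tau-\eta)}{Q\sigma^2}\,\mathbb 1_{\mathcal S}.\tag{B.11}$$
The nonzero values of $g$ are bounded above and away from zero. By Proposition 4.3, $\kappa_1\to\kappa(P)$ as $\varepsilon_0\to0$.

For small $\theta\ge0$, we have $\eta_\theta<\tau$ on $\mathcal S$, $\eta_\theta=\eta$ elsewhere, and $p_\theta\le p$. Hence $\tau_\theta\ge\tau$. The optimal classifier under $P_\theta$ is thus still a nondecreasing function of $\eta$, and belongs to $\Phi$. Equation (B.6) under $P_\theta$ shows that every $\phi$ with $B_\theta(\phi)\ge0$ satisfies
$$r_\theta(\phi)\ge\frac{\tau B_\theta(\phi)+\mathbb E[\phi\,(\tau-\eta-\theta\Gamma)\mathbb 1_{\mathcal S}]}{(1-\tau)(1-p_\theta)}.$$
For small $\theta$, the right side is at least $aB_\theta(\phi)+I(\phi)$, uniformly in $\phi$. Choose $\theta_0\le\varepsilon/(8\Gamma)$ so that all of $[0,\theta_0]$ is regular.

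*Step 2: rash rounds are rare.* The set of $\theta'\in[0,2\theta_0]$ under which $\phi_1,\dots,\phi_t$ are all feasible is a closed interval, because $B_{\theta'}$ is affine in $\theta'$. Let $\Theta_t$ be its right endpoint, or $-\infty$ if it is empty. Then $\Theta_t$ is nonincreasing in $t$ and is determined before round $t$.

Fix $c\in\mathcal G$, and define
$$h_t=\tfrac\varepsilon2\sqrt{2/c}\,\rho(t),\qquad E'_t(\theta')=\{h_t<\theta'-\Theta_t\le2h_t\}.$$
Let $E_t(\theta)$ be the event that there is no violation under $P_\theta$ up to round $t$, and that round $t$ is rash at $\theta$ with this value of $c$.

For large $t$, on $E_t(\theta)$ we have $\theta\le\Theta_t<\theta+z_t(c)$. Thus $E'_t(\theta+jh_t)$ occurs for some positive integer $j$ with
$$jh_t\le z_t(c)+2h_t=(1-\varepsilon)\sqrt{2/c}\,\rho(t).$$
There are at most $2/\varepsilon$ such integers. Applying Lemma B.4 to each and integrating gives
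$$\omega_t:=\int_0^{\theta_0}\mathbb P_\theta(E_t(\theta))\,d\theta\le\frac2\varepsilon(\log t)^{1-\varepsilon/2}\int_0^{2\theta_0}\mathbb P_{\theta'}(E'_t(\theta'))\,d\theta'+o(1).\tag{B.12}$$

If $E'_t(\theta')$ and $E'_{t'}(\theta')$ both occur with $t<t'$, then
$$h_t<\theta'-\Theta_t\le\theta'-\Theta_{t'}\le2h_{t'}.$$
For large $t$, this forces $t'\le9t$. In each dyadic interval $(2^{k-1},2^k]$, choose a time that maximizes $\omega_t$. Apart from an initial segment, at most five of the corresponding events $E'_t(\theta')$ can occur together. The integrals on the right of Equation (B.12) are therefore summable along these times. Summing from a sufficiently large index,
$$\sum_{k\le k'}\ \max_{2^{k-1}<t\le2^k}\omega_t=O\big((k')^{1-\varepsilon/2}\big)+o(k')=o(k').$$

Sum this bound over the finite set $\mathcal G$. For each $W$, it follows that the integral over $\theta$ of the sum in Equation (B.9) tends to zero along some sequence of values of $T_0$, where $\Omega$ is the event of no violation. By Fatou's lemma, Equation (B.9) holds for almost every $\theta$, simultaneously for all integers $W\ge2$.

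*Step 3: conclusion.* Anytime control gives $\mathbb P_\theta(\Omega)\ge1-\delta>0$. By Lemma B.5, the price at almost every $P_\theta$ is at least $(1-2\varepsilon)^2\kappa_1-2\varepsilon$. This exceeds $\kappa(P)-\varepsilon'/2$ when $\varepsilon_0$ and $\varepsilon$ are small.

Finally, as $\theta\to0$ both risks converge uniformly over $\Phi$, so Equation (2.2) gives $\liminf\beta_\theta\ge\beta$. Also $V_\theta\le(1+\theta\Gamma)V$. Evaluating Equation (2.1) at a near-minimizer for $P$ shows that $\limsup_{\theta\to0}\kappa(P_\theta)\le\kappa(P)$. Shrinking $\theta_0$ so that $\kappa(P_\theta)\le\kappa(P)+\varepsilon'/2$ on the segment completes the proof. □

### B.7 Proof of Corollary 4.5

**Part (i).** Equation (B.7) at $\phi^*$ gives $I(\phi^*)=0$. So $\sigma^2g$ vanishes almost surely outside $\{\sigma>0,\phi^*=0\}$. When truncating $g$ or defining $\mathcal S$, we may therefore also discard the points where $\mathbb P(A^\circ=0,Y=0\mid X)$ is below a small positive constant. This preserves Equation (B.7) and changes $D$ by an arbitrarily small amount.

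For small $\theta$, realize $P_\theta$ by moving conditional probability $\theta\sigma^2g$ from $(A^\circ,Y)=(0,0)$ to $(0,1)$. The law of $(X,A^\circ,A^\circ Y)$ is unchanged. The class proportion in Equation (4.1) changes by $O(\theta)$. Each $G_y$ changes by a signed measure of total mass zero whose density with respect to the law of $S$ is $O(\theta)$. Since $\mathbb E|S|<\infty$, its CDF changes by $O(\theta)$ both uniformly and in $L^1(du)$.

Equation (4.1) thus holds for all small $\theta$. The proofs of Theorems 4.2 and 4.4 use control only at such laws, so they apply unchanged.

**Part (ii).** Use the direction in Equation (B.11), restricted as in Part (i). A deterministic threshold $\phi$ with $I(\phi)>0$ approves a part of $\mathcal S$ of positive probability. Because $\eta$ is nondecreasing in the score, it also approves all of $\{\eta\ge\tau\}$. Then $M(\phi)>\alpha p$, which is a violation.

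Without violations, therefore, $I_T=0$. Equation (B.10), with $n=0$ and a fixed small $\theta>0$, gives $\mathbb P(\mathrm{Reg}_T<\mu\theta T)\le2\delta$ for every $T$. □
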